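# Almost Sure Stabilization of Unknown Time-Varying Linear Systems with Coefficients of Finite Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single randomized output feedback is constructed for linear systems of unknown order whose bounded coefficients vary in time and are not measured. If the coefficients are generated by an ergodic flow of finite Kolmogorov–Sinai entropy, this feedback almost surely attains the best convergence exponent available to an output feedback that knows their entire past and future. No smoothness, slow variation or structure of the control gain is assumed. The entropy condition is exact: every ergodic flow of infinite entropy generates a planar plant with a smooth, persistently exciting gain that no causal controller stabilizes, even when the state and the gain are measured. For an individual coefficient signal of finite covering entropy, under uniform complete controllability and observability, the same feedback gives almost sure superexponential convergence and bounds the effect of disturbances in a moment of small order. Local attitude stabilization with magnetic actuators is treated as an application.

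## I. Introduction

Magnetic torquers, reorientable thrusters and intermittent actuators give rise to control gains that are singular at each instant and effective only over time. Sukumar and Akella [1] stabilized the dynamics

$$\dot x=Ax+BG(t)u \tag{1}$$

for a controllable pair $(A,B)$ and a measured, sufficiently smooth, diagonal gain $G$ that is persistently exciting (PE). Their persistence filter runs forward in time, whereas the classical Riccati design needs future values of the coefficients. They left open the same task for general time-varying dynamics. This article considers that task for

$$\dot x=A(t)x+B(t)u,\qquad y=C(t)x, \tag{2}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$ and bounded measurable coefficients $\Sigma=(A,B,C)$.

Earlier designs restrict either the plant or the way it varies. The forward Riccati method of Weiss, Kolmanovsky and Bernstein [2] is guaranteed under symmetry or commutativity conditions. Constant feedback handles an unmeasured scalar PE gain for certain drifts [3], [4], but not for arbitrary unstable ones [4]. Mårtensson's universal stabilizer [5] concerns time-invariant plants. Adaptive designs for time-varying plants assume slow variation or variation of known form [6], limited total variation [7], or a strict-feedback or similar structure [8].

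Two further lines of work come closest. Simard, Nielsen and Miller [9] allow fast variation and unstable zero dynamics for plants of relative degree one with a scalar uncertainty. Xue and Guo [10] and Z. Guo [11] give exact mean-square criteria for hidden Markov modes, with the state measured and the modes and transition law known.

The present results replace such restrictions by a bound on the rate at which the coefficients produce information. One randomized controller, depending only on $m$ and $p$, is used throughout.

- If the coefficients come from an ergodic flow of finite entropy, the controller almost surely matches the best exponent attainable with a known model and unlimited preview (Theorem II.1). This includes every bounded measurable function of a smooth flow on a compact manifold, under any ergodic invariant measure, since such flows have finite entropy [12].
- For an individual signal of finite covering entropy, uniform complete controllability and observability yield almost sure superexponential convergence and a small-moment robustness estimate (Theorem II.2).
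- Every ergodic flow of infinite entropy drives some uniformly completely controllable plant that defeats all causal controllers (Theorem III.1).

To my knowledge, these results are new. The mechanism is that entropy bounds the odds against guessing the next stretch of the coefficients, *independently of the precision of the guess*. An accurate guess contracts the state as much as desired, while a wrong one costs a bounded factor.

Ranade and Sahai [13, Theorem 3.3] observed the underlying effect for a scalar plant with independent gains of known law: a nonzero atom in that law gives infinite control capacity. Here the law is unknown, has memory, and must be learned from outputs. The learning rule combines the weighted majority method [14] with the fixed-share update [15]. The converse uses a one-step estimate of the kind found in [13]; see [16] for random actuation directions.

Section II constructs the controller and proves the positive results. Section III proves the converse, Section IV treats a spacecraft, and Section V concludes.

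The following terms are used throughout. A *generator* is a measurable, measure-preserving, ergodic flow $\theta_t$ on a standard probability space $(\Omega,\mu)$. Its entropy $h(\theta)$ is the Kolmogorov–Sinai entropy of $\theta_1$. It *drives* (2) if $\Sigma(t)=\hat\Sigma(\theta_t\omega)$ for a bounded measurable $\hat\Sigma$.

The constant $c\ge1$ bounds the norms of the coefficients, $\Phi$ is the transition matrix, and $\chi(f)=\limsup_{t\to\infty}t^{-1}\log|f(t)|$. The plant is *uniformly completely controllable* (UCC), respectively *observable* (UCO), if for some $T_0$ the matrix

$$\int_t^{t+T_0}\!\Phi(t,s)B(s)B(s)^T\Phi(t,s)^Tds,\quad\text{respectively}\quad\int_t^{t+T_0}\!\Phi(s,t)^TC(s)^TC(s)\Phi(s,t)\,ds,$$

is positive definite uniformly in $t\ge0$. A gain $G$ is PE if the same holds for $\int_t^{t+T_0}GG^Tds$.

## II. Weight Filters for Stabilization of Time-Varying Linear Systems

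In Subsections A–D the plant is driven by a generator.

### A. Canonical Decomposition

Let $\mathcal R(t)$ be the space of states at time $t$ that can be steered to zero in finite time. Let $\mathcal N(t)$ be the space of states whose free output vanishes almost everywhere after $t$. For $s\le t$,

$$\Phi(s,t)\mathcal R(t)\subset\mathcal R(s),\qquad \Phi(t,s)\mathcal N(s)\subset\mathcal N(t).$$

The dimensions are thus monotone in time. Being stationary, they are almost surely constant, so both inclusions are equalities. Put

$$a(t)=\operatorname{dist}(x(t),\mathcal N(t)),\qquad r(t)=\operatorname{dist}(x(t),\mathcal R(t)).$$

Since $\int_0^t\Phi(0,s)Bu\,ds\in\mathcal R(0)$, the function $r$ does not depend on the input. Kingman's subadditive ergodic theorem [12] gives the almost sure constants

$$\lambda_R=\lim_{t\to\infty}\frac1t\log\big\|\Phi(t,0):\mathbb R^n/\mathcal R(0)\to\mathbb R^n/\mathcal R(t)\big\|,\qquad \lambda_N=\lim_{t\to\infty}\frac1t\log\big\|\Phi(t,0)|_{\mathcal N(0)}\big\|,$$

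with value $-\infty$ on a zero space. Thus $\chi(r)\le\lambda_R$. Define

$$\lambda^*=\max\{\lambda_R,\lambda_N\}. \tag{3}$$

For constant matrices, $\lambda^*$ is the largest real part of an uncontrollable or unobservable eigenvalue.

For almost every $\omega$ and every $\lambda>\lambda_N$,

$$\big\|\Phi(t,s)|_{\mathcal N(s)}\big\|\le e^{\lambda(t-s)+o(t)}\quad\text{uniformly in }0\le s\le t. \tag{4}$$

To see this when $\mathcal N\ne0$, choose $\tau$ so that $f=\log\|\Phi(\tau,0)|_{\mathcal N(0)}\|$ has mean less than $\lambda\tau$. Cut $[s,t]$ into pieces of length $\tau$ and average over the position of the first cut. The logarithm of the left side of (4) is then at most $\tau^{-1}\int_s^tf(\theta_\rho\omega)d\rho+4c\tau$, and Birkhoff's theorem applies.

### B. Sampling of the Input–Output Dynamics

For each *level* $j=1,2,\dots$ put

$$T_j=\lceil\sqrt j\,\rceil,\qquad \sigma_j=\exp(-4^j),\qquad \delta_j=\exp(-4^j/\sigma_j). \tag{5}$$

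The subscript is dropped when $j$ is fixed. A *step function* is a function on $[0,T)$ that is constant on each cell $[i/j,(i+1)/j)$. Let $P_j$ denote averaging over these cells. Let $V_j$ be the cube of $\mathbb R^m$-valued step functions with all components in $[-e^j,e^j]$. Its dimension is $n_j=mjT_j$.

A *round* of level $j$, starting at an integer time $t$, has three phases of length $T$.

1. Apply $u=0$ and record $\xi=P_jy(t+\cdot)$. Put $\hat\xi=\xi/|\xi|$, using the $L^2$ norm, or $\hat\xi=0$ if $\xi=0$.
2. Apply $u(t+T+\cdot)=|\xi|v$ for some $v\in V_j$.
3. Apply $u=0$ and record $\xi'=P_jy(t+2T+\cdot)$.

Let $O(s)x=P_j[C(s+\cdot)\Phi(s+\cdot,s)x]$. This map vanishes on $\mathcal N(s)$ and has norm at most $c\sqrt Te^{cT}$. Since $\xi=O(t)x(t)$, variation of constants gives, in every round,

$$|\xi|+a(s)+|u(s)|\le e^{Dj}a(t),\qquad t\le s\le t+3T. \tag{6}$$

Here and below, $D$ depends only on $c$ and $m$ and may be enlarged.

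Call an integer time $s$ *$j$-regular* if the following two properties hold.

- **(O)** $\operatorname{dist}(x,\mathcal N(s))\le j|O(s)x|$ for all $x$.
- **(C)** Every $x\in\mathcal R(s)+\mathcal N(s)$ is steered into $\mathcal N(s+T)$ by a step input bounded pointwise by $j|x|$.

A round is *regular* if $t$, $t+T$ and $t+2T$ are $j$-regular. For such $t$ define the linear map

$$\Theta_t(\hat\xi,v)=O(t+2T)\Big[\Phi(t+2T,t)O(t)^+\hat\xi+\int_0^T\Phi(t+2T,t+T+s)B(t+T+s)v(s)\,ds\Big], \tag{7}$$

where $^+$ denotes the pseudoinverse. Put $\Theta_t=0$ for other $t$. For fixed $j$ these maps are uniformly bounded, because (O) gives $\|O(t)^+\|\le j$.

**Lemma II.1.** *(i) For almost every $\omega$, time $0$ is $j$-regular for all large $j$.*

*(ii) If $j^2e^{cT_j}\le e^j$, every regular round of level $j$ satisfies*

$$\xi'=|\xi|\Theta_t(\hat\xi,v),\qquad |\xi|\min_{V_j}|\Theta_t(\hat\xi,\cdot)|\le e^{Dj}r(t),\qquad a(t+3T)\le e^{Dj}|\xi'|. \tag{8}$$

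*Proof.* (i) Monotone sequences of subspaces stabilize. Hence there is an integer $T_0$ such that $x\mapsto C(\cdot)\Phi(\cdot,0)x\in L^2[0,T_0]$ has kernel $\mathcal N(0)$, and $Su=\int_0^{T_0}\Phi(0,s)Bu\,ds$ has range $\mathcal R(0)$.

On $L^2[0,T_0]$, $P_j\to I$ uniformly on compact sets. Thus $O(0)$ is bounded below on $\mathcal N(0)^\perp$ by a positive constant independent of large $j$. This gives (O).

Likewise $SP_jS^*\to SS^*$, which is invertible on $\mathcal R(0)$. Split $x=x_R+x_N$, with $x_R\in\mathcal R(0)$ and $x_N\in\mathcal N(0)$ linear in $x$. The input $-P_jS^*(SP_jS^*)^{-1}x_R$, extended by zero, steers $x$ into $\mathcal N(T)$. It is bounded pointwise by a fixed multiple of $|x|$. This gives (C).

(ii) By (O), $O(t)^+\xi$ is the component of $x(t)$ orthogonal to $\mathcal N(t)$. The other component never affects the output, which proves the identity.

Let $z$ be the orthogonal projection of $\Phi(t+T,t)O(t)^+\xi$ onto $\mathcal R(t+T)+\mathcal N(t+T)$. The remainder has norm at most $r(t+T)\le e^{cT}r(t)$. By (C), $z$ is steered into $\mathcal N(t+2T)$ by an input bounded by $j^2e^{cT}|\xi|\le e^j|\xi|$. This input has the form $|\xi|v$ with $v\in V_j$, and it gives $a(t+2T)\le e^{2cT}r(t)$. The first inequality follows. The second follows from (O) at time $t+2T$. ∎

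### C. Construction of the Filter States

A *letter* of level $j$ is a linear map between the same spaces as (7), with a rational matrix in the bases of cell indicators. Distances are measured by

$$\|\Theta\|_j=\max\{|\Theta(\hat\xi,v)|:\ |\hat\xi|\le1,\ v\in V_j\}.$$

A *library* $\mathcal L$ is a nonempty finite set of words of some common length $L$. There are countably many libraries, so fix positive weights $c_{\mathcal L}$ summing to one.

Define a probability $\Pi_j$ on sequences $w=(w_0,w_1,\dots)$ of letters as follows. Draw a library with these weights, then concatenate independent, uniformly chosen words from it.

A level-$j$ round at time $t$ *rejects* $w$ if

$$\big|\xi'-|\xi|w_t(\hat\xi,v)\big|>\delta_j^2|\xi|. \tag{9}$$

Let $I(w)$ be the indicator of rejection. Each level has a filter state $\pi_j$, a probability initialized at $\Pi_j$. After a round of that level it is updated by

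$$\pi_j\leftarrow\frac12\,\frac{\sigma_j^{I}\,\pi_j}{Z}+\frac12\Pi_j,\qquad Z=\int\sigma_j^{I(w)}\pi_j(dw)\in[\sigma_j,1]. \tag{10}$$

Like the persistence filter of [1], this filter has a permanent lower bound, namely $\pi_j\ge\Pi_j/2$.

A *reference sequence* of level $j$ is a concatenation $w^*$ of words from one library with $|\mathcal L|\le e^{j^2L}$. An integer $t\ge0$ is *good* for $w^*$ if a level-$j$ round at $t$ would be regular and $\|w_t^*-\Theta_t\|_j\le\delta_j^2/2$. Otherwise it is *bad*. By (8), $w^*$ is never rejected at a good time. Reference sequences are used only in the analysis.

**Lemma II.2.** *Let $h=h(\theta)<\infty$. For almost every $\omega$, infinitely many levels have a reference sequence whose bad times have a density less than $1/100$.*

*Proof.* Fix $j$ with $j^2>h+1$. Approximate $\Theta_0(\omega)$ within $\delta_j^2/2$ by a measurable letter $Q(\omega)$ taking finitely many values. For large $L$, the word $(Q(\theta_t\omega))_{0\le t<L}$ has Shannon entropy at most $(h+1)L$.

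Let $\mathcal L$ consist of its values of probability at least $e^{-j^2L}$. Then $|\mathcal L|\le e^{j^2L}$. By Markov's inequality, the word lies outside $\mathcal L$ with probability at most $(h+1)/j^2$.

Cut $(Q(\theta_t\omega))_{t\ge0}$ into words of length $L$, and replace those outside $\mathcal L$ by a fixed member of $\mathcal L$. By Birkhoff's theorem for $\theta_L$, the bad times of this reference sequence have a density. Its expectation is at most

$$(h+1)/j^2+3\mu\{0\text{ is not }j\text{-regular}\}.$$

This tends to zero by Lemma II.1(i). By Fatou's lemma, the lower limit of the densities is almost surely zero. ∎

### D. Feedback Law Design

The controller $\mathcal U$ runs consecutive rounds $k=0,1,\dots$ at times $t_0=0$ and $t_{k+1}=t_k+3T_{j_k}$. The levels $j_k$ are independent, with $\mathbb P(j_k=j)=2^{-j}$. After the first phase of a round of level $j$, a fair coin selects one of two actions.

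- **Probe:** draw $v$ uniformly from $V_j$.
- **Steer:** draw $w$ from $\pi_j$, and take the least-norm $v\in V_j$ that minimizes $|w_{t_k}(\hat\xi,v)|$.

The round ends with the update (10). All draws use fresh randomness, independent of the plant. The law depends only on $m$ and $p$.

**Theorem II.1.** *Let (2) be driven by a generator of finite entropy. For almost every $\omega$ the following hold.*

*(i) For every $x(0)$, the controller $\mathcal U$ gives, with probability one,*

$$\chi(x)\le\lambda^*,\qquad \chi(u)\le\lambda^*. \tag{11}$$

*(ii) For every well-posed causal output feedback, even one designed with knowledge of the whole signal $\Sigma$, some initial state gives $\chi(x)\ge\lambda^*$. For a randomized feedback this holds for each value of its random seed.*

**Note II.1.** Thus $\mathcal U$ gives exponential convergence whenever any output feedback does. If $\mathcal R=\mathbb R^n$ and $\mathcal N=0$, convergence is faster than every exponential. The gains may vanish on intervals and change sign, rank or direction.

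The proof rests on the next lemma. It uses nothing about the plant except that outputs do not anticipate the controller's draws. Let $\mathcal F_k$ denote the history just before $j_k$ is drawn.

**Lemma II.3.** *Fix $j\ge2$ with $8n_j\delta_j\le\sigma_j$, and a reference sequence $w^*$ of level $j$. Let $\beta_k\in\{0,1\}$ be $\mathcal F_k$-measurable. Suppose that $w^*$ is not rejected when $j_k=j$ and $\beta_k=0$. Then there are $\mathcal F_{k+1}$-measurable variables $H_k\in\{0,1\}$ and $Y_k$, and a constant $K$ depending only on the level and the library, such that:*

*(a) $H_k=1$ only if $j_k=j$, $\beta_k=0$ and $|\xi'|\le|\xi|\big(\min_{V_j}|w^*_{t_k}(\hat\xi,\cdot)|+3\delta\big)$;*

*(b) $|Y_k|\le K$ and $\mathbb E[Y_k\mid\mathcal F_k]\ge2^j/3$;*

*(c) for all $l\le k$,*

$$\prod_{i=l}^{k-1}\delta^{H_i}\le K\exp\sum_{i=l}^{k-1}\big(3j^2j_i+2^{j+1}\beta_i-Y_i\big). \tag{12}$$

*Proof.* We first record an elementary bound. If $f$ is an affine map on $V_j$, $F=\max|f|>0$ and $v$ is uniform, then

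$$\mathbb P(|f(v)|\le\varepsilon F)\le4n_j\varepsilon. \tag{13}$$

Assume $\varepsilon\le1/2$, rescale the cube to $[-1,1]^{n_j}$, and project $f$ on the direction of a maximal value. This gives a scalar function $f_0+\sum_{i\ge1}f_iv_i$ with $\sum_{i\ge0}|f_i|=F$. If $\sum_{i\ge1}|f_i|<F/4$, its modulus always exceeds $F/2$. Otherwise $|f_i|\ge F/(4n_j)$ for some $i\ge1$, and conditioning on the other coordinates proves (13).

Consider a round with $j_k=j$ and $\beta_k=0$, and write $f_w=w_{t_k}(\hat\xi,\cdot)$. Call $w$ *near* if $\max_{V_j}|f_w-f_{w^*}|\le\delta$. Put $H_k=1$ if $\xi=0$, or if the controller steers with a near sequence. Put $H_k=0$ in all other cases and all other rounds.

Steering with a near sequence gives $|f_{w^*}(v)|\le\min|f_{w^*}|+2\delta$. Since $w^*$ is not rejected, (a) follows. This includes the case $\xi=0$, in which $\xi'=0$.

With $Z_k$ the normalizer in (10), define

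$$Y_k=2^{j+1}\beta_k+\mathbf 1_{\{j_k=j\}}\log\frac{\sigma^{\beta_k}}{2Z_k\delta^{H_k}}.$$

These variables are bounded. If $\beta_k=1$, the conditional mean is at least $2^{j+1}-2^{-j}(4^j+\log2)\ge2^j/3$.

Let $\beta_k=0$, and condition also on $j_k=j$ and on the first phase. We claim that

$$\mathbb E\big[\log(1/Z_k)+H_k\log(1/\delta)\big]\ge\tfrac12(4^j-\log3). \tag{14}$$

Both terms are nonnegative, and the case $\xi=0$ is immediate. Otherwise, let $M$ be the $\pi_j$-mass of the near sequences.

If $M\ge\sigma$, then $H_k=1$ with probability at least $\sigma/2$. Since $\log(1/\delta)=4^j/\sigma$, (14) holds.

If $M<\sigma$, consider a probe. A sequence $w$ escapes rejection only if $|f_w(v)-f_{w^*}(v)|\le2\delta^2$. When $w$ is not near, (13) bounds the probability of this by $8n_j\delta\le\sigma$. The mean of $Z_k$ under probing is therefore at most $M+2\sigma\le3\sigma$. Jensen's inequality gives (14).

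Consequently $\mathbb E[Y_k\mid\mathcal F_k]\ge2^{-j}\big(\tfrac12(4^j-\log3)-\log2\big)\ge2^j/3$, which proves (b).

Part (c) is pathwise. Let $E$ be the set of sequences agreeing with $w^*$ on $[t_l,t_k)$. This interval meets at most $(t_k-t_l)/L+2$ words, so

$$\Pi_j(E)\ge c_{\mathcal L}|\mathcal L|^{-2}e^{-j^2(t_k-t_l)}.$$

At time $t_l$ we have $\pi_j(E)\ge\Pi_j(E)/2$. Each level-$j$ round $i\in[l,k)$ multiplies $\pi_j(E)$ by at least $\sigma^{\beta_i}/(2Z_i)$. Since $\pi_j(E)\le1$ at the end,

$$\prod_{l\le i<k,\ j_i=j}\frac{\sigma^{\beta_i}}{2Z_i}\le Ke^{j^2(t_k-t_l)}.$$

The definition of $Y_i$ and the bound $t_{i+1}-t_i\le3j_i$ now give (12). ∎

*Proof of Theorem II.1.* Fix $\omega$ for which Subsection A and Lemma II.2 apply. Fix $x(0)$ and a real $\lambda>\lambda^*$. Choose a level $j$ from Lemma II.2, large enough for Lemmas II.1(ii) and II.3, such that

$$2^j/5\ge2D+6j^2+6|\lambda|. \tag{15}$$

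Let $\beta_k$ indicate that $t_k$ is bad. If $H_k=1$, Lemma II.3(a) gives $|\xi'|\le|\xi|\min|\Theta_{t_k}(\hat\xi,\cdot)|+4\delta|\xi|$. Together with (6) and (8), this shows that every round satisfies

$$a(t_{k+1})\le e^{Dj_k}\big(\delta^{H_k}a(t_k)+r(t_k)\big). \tag{16}$$

The constant $D$ in (15) is the one in (16), which does not depend on $j$.

We have $\mathbb Ej_k=2$. Apply the strong laws for independent variables and for bounded martingale differences. Almost surely, uniformly in $l\le k$, sums over $l\le i<k$ satisfy

$$\sum j_i\le2(k-l)+o(k),\qquad \sum Y_i\ge\frac{2^j}{3}(k-l)-o(k).$$

In particular, $t_k-t_l\le6(k-l)+o(k)$ and $\max_{i\le k}j_i=o(k)$. The $t_i$ are distinct integers and the bad times have density below $1/100$. Hence $\sum\beta_i\le0.06(k-l)+o(k)$.

Since $1/3-0.12>1/5$, (12) and (15) yield

$$\prod_{i=l}^{k-1}e^{Dj_i}\delta^{H_i}\le e^{-6|\lambda|(k-l)+o(k)}\le e^{\lambda(t_k-t_l)+o(k)}.$$

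Iterate (16) and use $r(t)=O(e^{\lambda t})$. This bounds $a(t_k)$ by $k+1$ terms, each at most $e^{\lambda t_k+o(k)}$. By (6), $\chi(a)\le\lambda$ and $\chi(u)\le\lambda$.

It remains to bound the orthogonal projection $\bar x_i$ of $x(i)$ on $\mathcal N(i)$. Variation of constants gives

$$\bar x_{i+1}=\Phi(i+1,i)\bar x_i+z_i,\qquad z_i\in\mathcal N(i+1),\quad |z_i|\le ce^c\Big(a(i)+\sup_{[i,i+1]}|u|\Big).$$

By (4), $|\bar x_i|\le e^{\lambda i+o(i)}$, so $\chi(x)\le\lambda$. Letting $\lambda\downarrow\lambda^*$ along a sequence proves (i).

For (ii), some vector of a basis of $\mathbb R^n$ gives $\chi(r)=\lambda_R$, whatever the input. If $\mathcal N(0)\neq0$, some $x_0\in\mathcal N(0)$ has $\chi(\Phi(\cdot,0)x_0)=\lambda_N$. The closed loops starting at $x_0$ and at $0$ have the same output and input. Their states differ by $\Phi(t,0)x_0$, so one of them has exponent at least $\lambda_N$. ∎

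### E. Individual Signals and Disturbances

Now let $\Sigma$ be one bounded measurable signal on $[0,\infty)$. Let $N(\varepsilon,L)$ be the least number of classes into which the nonnegative integers can be divided so that any $s,s'$ in the same class satisfy

$$\max_{0\le i<L}\int_i^{i+1}\|\Sigma(s+\tau)-\Sigma(s'+\tau)\|\,d\tau\le\varepsilon.$$

The *covering entropy* of $\Sigma$ is $\sup_{\varepsilon>0}\limsup_{L\to\infty}L^{-1}\log N(\varepsilon,L)$.

It is finite for arbitrary switching among finitely many values on a fixed clock. It is also finite if $\Sigma$ is a continuous function of a bounded solution of an autonomous, locally Lipschitz equation in $\mathbb R^q$. Indeed, if $\ell$ is a Lipschitz constant on a ball containing the solution, Gronwall's inequality gives $N(\varepsilon,L)\le K_\varepsilon e^{q\ell L}$.

Consider the perturbed dynamics

$$\dot x=A(t)x+B(t)u+d_1,\quad y=C(t)x+d_2,\quad |d_1|+|d_2|\le\bar d+\kappa(|x|+|u|), \tag{17}$$

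where $\bar d\ge0$ is constant and $d_1,d_2$ may depend causally on the closed-loop history.

**Theorem II.2.** *Let $\Sigma$ be UCC and UCO, with finite covering entropy. For every $\gamma>0$ there are $\kappa,\eta\in(0,1)$ and $K$, depending on $\Sigma$ and $\gamma$, such that the same controller $\mathcal U$ applied to (17) gives*

$$\mathbb E\big(|x(t)|+|u(t)|\big)^\eta\le K\big(e^{-\eta\gamma t}|x(0)|^\eta+\bar d^{\,\eta}\big),\qquad t\ge0. \tag{18}$$

*If $\bar d=0$, then moreover*

$$\mathbb E\sup_{t\ge0}\big[e^{\gamma t}(|x(t)|+|u(t)|)\big]^\eta\le K|x(0)|^\eta. \tag{19}$$

*In particular, the unperturbed plant has $\chi(x)=\chi(u)=-\infty$ almost surely.*

*Proof.* Here $\mathcal R=\mathbb R^n$ and $\mathcal N=0$. Since $N(\varepsilon,L)$ is finite, the integer translates of $\Sigma$ are precompact in $L^1$ on bounded intervals. Being bounded, they are also precompact in $L^2$. The proof of Lemma II.1(i) is therefore uniform in time, and for large $j$ all integers are $j$-regular.

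For such $j$, the map $\Theta_t$ is a uniformly continuous function of $\Sigma(t+\cdot)\in L^1[0,3T]$. Choose one representative of each class for $N(\varepsilon,L+3T)$, with $\varepsilon$ small, and round its word of $L$ maps to letters. If $j^2$ exceeds the covering entropy and $L$ is large, this library gives a reference sequence $w^*$ with no bad times.

For $\kappa\le1$, Gronwall's inequality gives $|x|+|u|\le e^{Dj_k}(|x(t_k)|+\bar d)$ throughout round $k$. Put $\beta_k=1$ if $\kappa|x(t_k)|\le\bar d$, and $\beta_k=0$ otherwise.

In a round with $j_k=j$ and $\beta_k=0$, the disturbances are at most $3\kappa e^{Dj}|x(t_k)|$. By (O) and variation of constants, for small $\kappa$,

$$|x(t_k)|\le2j|\xi|,\qquad \big|\xi'-|\xi|\Theta_{t_k}(\hat\xi,v)\big|\le K_j\kappa|\xi|,\qquad |x(t_{k+1})|\le je^{cT}|\xi'|+K_j\kappa|\xi|,$$

where $K_j$ does not depend on $\kappa$. Take $K_j\kappa\le\delta^2/2$. Then $w^*$ is not rejected and Lemma II.3 applies. Also $\min_{V_j}|\Theta_{t_k}(\hat\xi,\cdot)|=0$, by (C) and $\|O^+\|\le j$. After enlarging $D$, every round with $\beta_k=0$ therefore satisfies

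$$|x(t_{k+1})|\le e^{Dj_k}\delta^{H_k}|x(t_k)|. \tag{20}$$

Put $X_k=(D+3j^2+3\gamma)j_k-Y_k$. Choose $j$, before $\kappa$, so large that $\mathbb E[X_k\mid\mathcal F_k]\le-2$. The variable $|X_k|$ is bounded by a multiple of the geometric variable $j_k$. Taylor expansion thus gives $\mathbb E[e^{\eta X_k}\mid\mathcal F_k]\le1-\eta$ for some small $\eta>0$. Hence

$$S_l=\sup_{k\ge l}\exp\sum_{i=l}^kX_i\qquad\text{satisfies}\qquad\mathbb E[S_l^\eta\mid\mathcal F_l]\le1/\eta.$$

Let $t\in[t_k,t_{k+1})$. If $\beta_0=\dots=\beta_k=0$, then (12), (20) and the boundedness of $Y_k$ give

$$|x(t)|+|u(t)|\le Ke^{-\gamma t}S_0|x(0)|.$$

Otherwise, let $l\le k$ be the last index with $\beta_l=1$. The same estimates, started from $|x(t_l)|\le\bar d/\kappa$, give

$$|x(t)|+|u(t)|\le Ke^{-\gamma(t-t_l)}S_l\,\bar d.$$

When $\bar d=0$, these bounds prove (19). In general, raise them to the power $\eta$, sum over the indices $l$ with $t_l\le t$, and condition each term on $\mathcal F_l$. The sum $\sum_{t_l\le t}e^{-\eta\gamma(t-t_l)}$ is bounded because the $t_l$ are distinct integers. This proves (18). ∎

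The next statement covers the control, adaptive and observer settings of [1] together. It adds an entropy assumption, and it needs neither smoothness nor measurement of the gains.

**Corollary II.1.** *Consider (1) with output $y=G_o(t)Cx$. Let $(A,B)$ be controllable and $(A,C)$ observable. Let $G,G_o$ be bounded, measurable, diagonal and PE, with finite joint covering entropy. Then the conclusions of Theorem II.2 hold.*

*Proof.* Let $T_0$ be a PE window, $g_l$ the diagonal entries of $G$, and $B_l$ the columns of $B$. If UCC fails, there are times $s_i$ and unit vectors $z_i\to z$ such that, for each $l$,

$$\int_0^{T_0}g_l(s_i+s)^2\,(z_i^Te^{-As}B_l)^2ds\to0.$$

A weak-* limit of $g_l(s_i+\cdot)^2$ is nonnegative and has positive integral. The analytic function $z^Te^{-As}B_l$ then vanishes on a set of positive measure, hence identically, for every $l$. This contradicts controllability. UCO follows in the same way. ∎

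## III. Some Remarks on Generators of Infinite Entropy

In this section the controller is given more information. A *causal controller* may know the law of the coefficients and may use a random seed. At time $t$ it may use the state history and the coefficients on $(-\infty,t]$. Its input is locally integrable.

**Theorem III.1.** *Let $h(\theta)=\infty$ and $\alpha>0$. The generator drives a plant*

$$\dot x=\alpha x+g(t)u,\qquad x\in\mathbb R^2,\quad u\in\mathbb R, \tag{21}$$

*where $g$ is PE, smooth, and bounded together with each of its derivatives, with the following property. For every causal controller and every fixed $x(0)\ne0$, almost surely*

$$\liminf_{t\to\infty}t^{-1}\log|x(t)|\ge\alpha/2.$$

*Proof.* Three classical results are needed.

- An aperiodic ergodic flow is isomorphic to a special flow whose roof takes only two values. These may be any two positive numbers with irrational ratio (Rudolph [17]).
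- The entropy of the base equals the entropy of the flow times the mean roof (Abramov [18]).
- If an aperiodic ergodic automorphism has infinite entropy relative to a factor, it has an independent, identically distributed factor with any prescribed standard marginal, independent of the given factor (Thouvenot [19]; see [20, Section 1] for this formulation).

A generator of positive entropy is aperiodic. Take roof values $\rho$ and $\sqrt2\rho$, where $\rho=\max\{2,16/\alpha\}$. The base has infinite entropy, while the roof sequence has entropy at most $\log2$. We may therefore attach to the successive roof intervals independent marks, uniform on $[0,1]\times[2,3]$ and independent of all crossing times.

Fix a nonzero $\varphi\in C_c^\infty(0,1)$. Begin each roof interval with two consecutive pulses of unit length. A pulse starting at $s_i$ has the form

$$g(t)=\varphi(t-s_i)\,(1,\zeta_i)^T,$$

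where the two slopes $\zeta_i$ in the interval are the coordinates of its mark. Put $g=0$ elsewhere. Every interval of length $3\rho$ contains two pulses whose slopes differ by at least one. Thus $g$ is PE and (21) is UCC.

Number the pulses so that pulse $0$ is the first to end after time $0$. Put $z=e^{-\alpha t}x$, so that $\dot z$ is parallel to $g$. The quantity $W_i=z_2-\zeta_iz_1$ is constant, for $t\ge0$, from the end of pulse $i-1$ to the start of pulse $i+1$. If $p_i$ is the value of $z_1$ at the end of pulse $i$, then

$$W_{i+1}=W_i-p_i\Delta_i,\qquad \Delta_i=\zeta_{i+1}-\zeta_i. \tag{22}$$

Condition on the seed, on all pulse times, and on the slopes up to $\zeta_i$. Then $W_i$ and $p_i$ are fixed, and $\Delta_i$ is uniform on a unit interval inside $[-3,3]$. For every real $s$,

$$\mathbb E|1-s\Delta_i|^{-1/2}\le7.$$

Indeed, for $|s|\le1/6$ the integrand is at most $\sqrt2$. Otherwise the mean is at most $\sqrt6\int_{-1/2}^{1/2}|\tau|^{-1/2}d\tau=\sqrt{48}$.

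Almost surely $W_0\ne0$. It follows that $7^{-i}|W_i/W_0|^{-1/2}$ is a positive supermartingale, and so is almost surely bounded. Hence $|W_i|\ge\varepsilon\,49^{-i}$ for some random $\varepsilon>0$.

At most $2t/\rho+4$ pulses meet $[0,t]$, and $|z|\ge|W_i|/\sqrt{10}$ on the interval where $W_i$ is constant. The lower limit in the theorem is therefore at least $\alpha-(2/\rho)\log49\ge\alpha/2$. ∎

**Corollary III.1.** *For a generator, the following are equivalent.*

1. *Its entropy is finite.*
2. *For every plant it drives and every initial state, $\mathcal U$ achieves (11) almost surely.*
3. *For every UCC plant it drives, some causal controller gives $x(t)\to0$ almost surely from each initial state.*

*Proof.* Theorem II.1 gives $1\Rightarrow2$. Taking $C=I$, so that $\lambda^*=-\infty$, gives $2\Rightarrow3$. Theorem III.1 gives $3\Rightarrow1$. ∎

**Note III.1.** Theorem II.2 cannot hold with a deterministic controller, or with $\eta=2$. In (21), place one pulse in each unit interval, with slopes alternately in $\{0,1\}$ and $\{2,3\}$. All these plants are UCC and have covering entropy at most $\log2$.

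By (22), the two possible successors of $W_i$ satisfy $\Delta''W'-\Delta'W''=\pm W_i$. Hence $W_i^2\le13(W'^2+W''^2)$. Given any causal controller and $x(0)=(0,1)^T$, one can thus choose the slopes successively so that $\mathbb EW_i^2\ge26^{-i}$. For this fixed signal, $\mathbb E|x(t)|^2\to\infty$ whenever $e^{2\alpha}>26$.

## IV. Magnetically Actuated Spacecraft Stabilization

Magnetic attitude control is one of the motivating problems of [1]; an averaging design is given in [21]. Let $(q_0,q_v)$ be the attitude quaternion, $R(q)$ its rotation matrix, $\varpi$ the angular velocity and $J>0$ the inertia matrix. With inertial magnetic field $b(t)$ and dipole moment $u$,

$$\dot q_v=\tfrac12(q_0\varpi+q_v\times\varpi),\qquad J\dot\varpi=-\varpi\times J\varpi+u\times R(q)^Tb(t),\qquad y=q_v. \tag{23}$$

Near the target attitude, $q_0=\sqrt{1-|q_v|^2}$ and the state is $x=(q_v,\varpi)$. Assume that $b$ is bounded, has finite covering entropy, and for some $T_0,\nu>0$ satisfies

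$$\int_t^{t+T_0}|b(s)\times z|^2ds\ge\nu^2|z|^2\qquad\text{for all }t\ge0,\ z\in\mathbb R^3. \tag{24}$$

The entropy assumption holds when the field is a continuous function of a bounded trajectory of a smooth, autonomous, finite-dimensional model of the orbit and the Earth's rotation. That trajectory may be chaotic.

**Corollary IV.1.** *Under these assumptions, for every $\gamma>0$ there are $K,\eta,\varrho_0>0$ with the following property. For $|x(0)|<\varrho\le\varrho_0$, the controller $\mathcal U$ applied to (23) gives*

$$\mathbb P\big(|x(t)|+|u(t)|\le\varrho e^{-\gamma t}\text{ for all }t\ge0\big)\ge1-K\big(|x(0)|/\varrho\big)^\eta.$$

*Proof.* The linearization is $\dot q_v=\varpi/2$, $J\dot\varpi=u\times b(t)$, which is UCO. Its controllability Gramian over $[t,t+\tau]$, evaluated at $(z_1,z_2)$, is

$$\int_0^\tau|b(t+s)\times z(s)|^2ds,\qquad z(s)=J^{-1}(z_2-sz_1/2).$$

The maximum $M$ of $|z(s)|$ is attained at an endpoint. On the adjacent interval of length $T_0$, $z$ differs from its endpoint value by at most $2MT_0/\tau$. By (24), the square root of the integral is at least $M(\nu-2T_0^{3/2}\|b\|_\infty/\tau)$. For fixed large $\tau$ this proves UCC, since $M$ is a norm of $(z_1,z_2)$.

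The nonlinear remainder is $O(|x|(|x|+|u|))$. It satisfies (17) with $\bar d=0$ while $|x|\le\varrho_0$, if $\varrho_0$ is small. Replace it by zero after $|x|$ first reaches $\varrho$, and apply (19) and Markov's inequality. When the supremum in (19) is less than $\varrho^\eta$, the replacement never occurs. ∎

This controller uses no magnetometer, rate measurement, inertia estimate or orbit model.

## V. Concluding Remarks

Finite entropy is exactly the condition under which every uniformly completely controllable plant driven by an ergodic generator can be stabilized almost surely without preview. Under that condition, neither a model nor measurements of the coefficients improve the almost sure convergence exponent. The same randomized feedback handles individual UCC and UCO signals of finite covering entropy, with a small-moment robustness estimate.

The criterion concerns all plants driven by a generator. A particular plant may be stabilizable at infinite entropy, as the measured diagonal gains of [1] show. The controller is also a statement about what feedback can achieve rather than a practical design: it keeps infinitely many weights, and its transient bounds are enormous. Finite-dimensional versions with useful transients, and an exact criterion for a single plant of infinite entropy, remain to be found.

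## References

[1] S. Sukumar and M. R. Akella, "Stabilizing controllers for multi-input, singular control gain systems," arXiv:1410.4408, 2014.

[2] A. Weiss, I. Kolmanovsky and D. S. Bernstein, "Forward-integration Riccati-based output-feedback control of linear time-varying systems," *Proc. American Control Conference*, 2012.

[3] A. Chaillet, Y. Chitour, A. Loría and M. Sigalotti, "Uniform stabilization for linear systems with persistency of excitation: the neutrally stable and the double integrator cases," *Math. Control Signals Systems*, 20, 2008.

[4] Y. Chitour and M. Sigalotti, "On the stabilization of persistently excited linear systems," *SIAM J. Control Optim.*, 48, 2010.

[5] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Systems Control Lett.*, 6, 1985.

[6] K. S. Tsakalis and P. A. Ioannou, *Linear Time-Varying Systems: Control and Adaptation*, Prentice Hall, 1993.

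[7] J. Yu, V. Gupta and A. Wierman, "Online stabilization of unknown linear time-varying systems," arXiv:2304.02878, 2023.

[8] K. Chen and A. Astolfi, "Adaptive control of linear systems with time-varying parameters," *Proc. American Control Conference*, 2018.

[9] J. D. Simard, C. Nielsen and D. E. Miller, "Periodic adaptive stabilization of rapidly time-varying linear systems," *Math. Control Signals Systems*, 31, 2019.

[10] F. Xue and L. Guo, "Necessary and sufficient conditions for adaptive stabilizability of jump linear systems," *Commun. Inf. Syst.*, 1, 2001.

[11] Z. Guo, "Necessary and sufficient conditions for adaptive stabilizability of continuous-time Markov jump linear stochastic systems," arXiv:2610.34197, 2026.

[12] P. Walters, *An Introduction to Ergodic Theory*, Springer, 1982.

[13] G. Ranade and A. Sahai, "Control capacity," arXiv:1701.04187, 2017.

[14] N. Littlestone and M. K. Warmuth, "The weighted majority algorithm," *Inform. and Comput.*, 108, 1994.

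[15] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Machine Learning*, 32, 1998.

[16] R. Arya, C.-Y. Chiu and G. Ranade, "Stabilizability of vector systems with uniform actuation unpredictability," arXiv:2105.04652, 2021.

[17] D. Rudolph, "A two-valued step coding for ergodic flows," *Math. Z.*, 150, 1976.

[18] L. M. Abramov, "On the entropy of a flow," *Dokl. Akad. Nauk SSSR*, 128, 1959.

[19] J.-P. Thouvenot, "Quelques propriétés des systèmes dynamiques qui se décomposent en un produit de deux systèmes dont l'un est un schéma de Bernoulli," *Israel J. Math.*, 21, 1975.

[20] B. Seward, "Positive entropy actions of countable groups factor onto Bernoulli shifts," *J. Amer. Math. Soc.*, 33, 2020; arXiv:1804.05269.

[21] M. Lovera and A. Astolfi, "Spacecraft attitude control using magnetic actuators," *Automatica*, 40, 2004.
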